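\documentclass[aps,pra,onecolumn]{revtex4-2}
\usepackage{amsmath,amsthm,amssymb,dsfont,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\newcommand{\Ux}{\mathrm{U}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\ld}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathds{1}}
\newcommand{\nchi}{\widehat{\chi}}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}

\begin{document}
\title{Characters of the unitary group at all scales\\ and optimal ancilla-free certification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how well an irreducible representation of $\Ux(d)$ separates two unitaries, which is the quantity that governs ancilla-free certification. We bound the normalized character, for every dimension, every highest weight and every unitary, by an explicit product over eigenvalues and rows. Up to an absolute constant in the exponent, this product is the Voiculescu--Vershik--Kerov limit formula, and a matching lower bound holds for every representation at every sufficiently small scale. It follows that each irreducible representation magnifies the normalized Frobenius distance by a factor that is determined, up to absolute constants, by its Casimir eigenvalue. We then show that testing whether two unknown unitaries are equal or $\eps$-far takes $\Theta(\min\{\eps^{-2},\sqrt d/\eps\})$ queries in this distance, and $\Theta(d/\eps)$ queries in diamond distance. The testers are parallel and need no ancilla, while the lower bounds allow adaptivity, ancillas and controlled queries.
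\end{abstract}

\maketitle

\section{Introduction}

A device that implements a unitary has to be checked, either against its specification or against a second device. One could learn the whole unitary, which takes $\Theta(d^2/\eps)$ queries in dimension $d$ for error $\eps$ in diamond distance \cite{HKOT,HLY}. \emph{Certification} asks for a single bit and should be much cheaper; see the survey \cite{MdW}.

In this task a tester queries an unknown $U\in\Ux(d)$, and it either knows $V\in\Ux(d)$ or queries it too. Inverses are not provided. The distance is
\begin{equation}\label{eq:dist}
\dist(U,V)=\sqrt{1-\big|\tfrac1d\tr(U^\dagger V)\big|^2}\,.
\end{equation}
A tester is \emph{eligible} if it meets two conditions.

(1) (Completeness) When $\dist(U,V)=0$, its acceptance probability is at least $2/3$.

(2) (Soundness) When $\dist(U,V)\ge\eps$, its acceptance probability is at most $1/3$.

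Completeness is \emph{perfect} if the first probability is $1$. A tester is \emph{parallel} if it makes all its queries at once and then measures. A parallel tester is \emph{ancilla-free} if its input state lives on the queried registers alone. We also consider the same task with the diamond distance, by which we mean half the diamond norm of the difference of the two channels.

Xie \cite{Xie} gave a parallel tester with $O(d^2/\eps)$ queries, which is ancilla-free for small $\eps$. Its input is maximally entangled between one irreducible representation (irrep) $\ld$ and its multiplicity space, as in \cite{CDS}. For known $V$ it accepts with probability $|\nchi_\ld(U^\dagger V)|^2$, where $\nchi_\ld$ is the character divided by the dimension. The analysis in general dimension takes $\ld$ to be a staircase, whose character factorizes. Two questions were left open: whether other irreps do better, and how many queries are necessary.

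The first question asks for the size of an arbitrary character of $\Ux(d)$, uniformly in $d$. The estimates we know of cover particular regimes. Those of \cite{Hare,Zhang} concern a fixed group. Those of \cite{GP,HJ} concern elements with a bounded number of nontrivial eigenvalues. In that regime the limit is classical \cite{Voi,VK}: if only boundedly many eigenvalues $z_a$ differ from $1$, and $\ld$ has boundedly many rows, with $\ld_i/d\to\alpha_i$, then
\begin{equation}\label{eq:VK}
|\nchi_\ld(U)|\longrightarrow\prod_{a,i}\big(1+|z_a-1|^2\alpha_i(1+\alpha_i)\big)^{-1/2}\qquad(d\to\infty).
\end{equation}
Avni, Glazer and Larsen \cite{AGL} proved bounds of the form $|\chi(U)|\le\chi(\one)^{1-\gamma}$ for unitaries with well spread spectrum and irreps of dimension $2^{\Omega(d^2\log d)}$, and bounds of this form were refined in \cite{Lq}. For finite classical groups, a bound valid for all characters and all elements is due to Larsen and Tiep \cite{LT}. Certification needs such a bound for $\Ux(d)$, including unitaries arbitrarily close to the scalars. There the decay comes from cancellation of phases, which is the term $\alpha_i^2$ in \eqref{eq:VK}.

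Our main result, Theorem~\ref{thm:main}, shows that a fixed power of the product \eqref{eq:VK}, suitably symmetrized, bounds $|\nchi_\ld(U)|$ for \emph{all} $d$, $\ld$ and $U$, with no prefactor. Theorem~\ref{thm:sharp} gives a matching lower bound for every $\ld$. One consequence (Corollary~\ref{cor:dilation}) is that, for all $U$ and $V$ and with absolute constants,
\[
\dist(U_\ld,V_\ld)=\Theta\Big(\min\big\{1,\sqrt{C_\ld/d}\,\dist(U,V)\big\}\Big),
\]
where $U_\ld$ is the image of $U$ in the irrep and $C_\ld$ is the Casimir eigenvalue. This identifies the irreps that give eligible testers. For small $\eps$ the staircase loses a factor $\sqrt d$ against a two-row diagram.

For the second question, we show that two unknown unitaries can be compared with $O(\min\{\eps^{-2},\sqrt d/\eps\})$ parallel queries and no ancilla, and that no tester of any kind does better (Theorems~\ref{thm:upper} and~\ref{thm:lower}). In diamond distance the answer is $\Theta(d/\eps)$. This should be compared with the cost $\Theta(\sqrt d/\eps)$ of sequential testers in diamond distance when $V$ is known \cite{JO,CWZ} or inverses are available \cite{BW}. The closest lower bounds are those for amplitude amplification and estimation without inverses \cite{TW,Fwd}.

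\section{Bounding characters of the unitary group}

Let $d\ge2$, and let $\ld=(\ld_1\ge\dots\ge\ld_d)\in\mathbb Z^d$ be a highest weight. Write $\Hc_\ld$ for the irrep, $d_\ld$ for its dimension, and $\nchi_\ld(U)=\tr U_\ld/d_\ld$. The letters $c,C$ denote positive absolute constants, which we have not tried to optimize. Logarithms are natural. If $U$ has eigenvalues $z_1,\dots,z_d$, then
\begin{equation}\label{eq:pairs}
\dist(U,\one)^2=\frac1{d^2}\sum_{a<b}|z_a-z_b|^2=\frac1d\min_{\zeta\in\mathbb C}\sum_a|z_a-\zeta|^2 .
\end{equation}
Define
\[
\alpha_i=\frac{|\ld_i-\ld_{\lceil d/2\rceil}|}{d},\qquad
L_\ld(\theta)=\sum_{i=1}^d\log\big(1+\theta^2\alpha_i(1+\alpha_i)\big).
\]

\begin{thm}\label{thm:main}
There is an absolute constant $c_0>0$ such that, for all $d\ge2$, all $\ld$ and all $U\in\Ux(d)$,
\[
|\nchi_\ld(U)|\le\exp\Big(-\frac{c_0}{d}\sum_{a<b}L_\ld(|z_a-z_b|)\Big)
=\prod_{a<b}\prod_{i}\big(1+|z_a-z_b|^2\alpha_i(1+\alpha_i)\big)^{-c_0/d}.
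\]
\end{thm}

In the regime of \eqref{eq:VK}, the right side with $1/2$ in place of $c_0$ has the same limit as the left side.

Adding the same integer to all $\ld_i$ changes neither side. Throughout this section and the Appendix we therefore assume $\ld_{\lceil d/2\rceil}=0$. Then at most $d/2$ entries of $\ld$ are positive, and at most $d/2$ are negative.

Rows of length $O(d)$ can be handled without cancellation, by concentration of measure. We use the logarithmic Sobolev inequality for Haar measure on $\Ux(d)$ with the Frobenius metric \cite{MM}: every smooth real function $h$ satisfies $\E h^2\log h^2-\E h^2\log\E h^2\le\frac{12}{d}\E|\nabla h|^2$.

\begin{lem}\label{lem:short}
Let $M=\sum_i\min\{|\ld_i|,d\}$. Then $|\nchi_\ld(U)|\le\exp(-M\dist(U,\one)^2/196)$.
\end{lem}

\begin{proof}
Let $g=W^\dagger UW$ with $W$ Haar random, and let $\Delta_k$ be the leading $k\times k$ minor of $g$. By Schur's lemma, $\nchi_\ld(U)=\E\langle v|g_\ld|v\rangle$ for a unit highest weight vector $v$. This matrix element has modulus $\prod_{k<d}|\Delta_k|^{\ld_k-\ld_{k+1}}$. Let $\mu_i$ be the point of $[-d,d]$ nearest to $\ld_i$. Since $|\Delta_k|\le1$ and $\mu_1-\mu_d\le2d$, H\"older's inequality gives
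\begin{equation}\label{eq:holder}
|\nchi_\ld(U)|\le\E\prod_{k<d}|\Delta_k|^{\mu_k-\mu_{k+1}}\le\prod_{k<d}\big(\E|\Delta_k|^{2d}\big)^{(\mu_k-\mu_{k+1})/2d}.
\end{equation}

Fix $k$. Let $B$ be the lower left $(d-k)\times k$ block of $g$, and let $f=\|B\|_F^2$. Then $|\Delta_k|^2=\det(\one-B^\dagger B)\le\ee^{-f}$. The second moment of a random projector of rank $k$ gives
\[
\E f=\frac{k(d-k)(d^2-|\tr U|^2)}{d(d^2-1)}\ge\frac{k(d-k)}{d}\dist(U,\one)^2 .
\]
We now follow Herbst's argument. The function $\sqrt f$ is $2$-Lipschitz in $W$, so $|\nabla f|^2\le16f$. Put $\Lambda(s)=\log\E\ee^{-sf}$. For $h=\ee^{-sf/2}$ the logarithmic Sobolev inequality yields $s\Lambda'-\Lambda\le-\frac{48}{d}s^2\Lambda'$. Hence $(\frac1s+\frac{48}d)\Lambda(s)$ is nonincreasing for $s>0$, and it tends to $-\E f$ as $s\to0$. Taking $s=d$ gives
\[
\E|\Delta_k|^{2d}\le\exp\big(-k(d-k)\dist(U,\one)^2/49\big).
\]
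Insert this in \eqref{eq:holder}, and use
\[
\sum_{k<d}k(d-k)(\mu_k-\mu_{k+1})=\sum_{i<j}(\mu_i-\mu_j)\ge\sum_{i\le\lceil d/2\rceil\le j}(\mu_i-\mu_j)\ge\frac d2M. \qedhere
\]
\end{proof}

For long rows we find the cancellation inside a random Gelfand--Tsetlin pattern. We write a \emph{pattern} as an integer array $x=(x_{ij})_{1\le i\le j\le d}$ that is nonincreasing in $i$ and in $j$. There are $d_\ld$ patterns with diagonal $x_{ii}=\ld_i$. If $x$ is uniformly random among them, the branching rule gives
\begin{equation}\label{eq:GT}
|\nchi_\ld(U)|=\Big|\E\prod_{i<j}\big(z_{j-i+1}/z_{j-i}\big)^{x_{ij}}\Big|
\end{equation}
for every ordering of the eigenvalues.

A \emph{site} is a position $s=(i,j)$ with $i<j$. Its \emph{upper neighbors} are $(i,j-1)$ and $(i-1,j)$, and its \emph{lower neighbors} are $(i+1,j)$ and $(i,j+1)$, whenever these lie in the array. Define
\[
m_s(x)=1+\min_{s'\text{ upper}}x_{s'}-\max_{s'\text{ lower}}x_{s'}\ge1,\qquad h_s=\exp(\E\log m_s).
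\]
For $e\in\{0,1\}$, let $S_e$ be the set of sites with $j-i\equiv e\pmod 2$. No two sites of $S_e$ are neighbors. So for $A\subseteq S_e$, conditionally on the entries outside $A$, the entries $x_s$ with $s\in A$ are independent and uniform on intervals of $m_s$ integers. This is the familiar structure behind the Bender--Knuth involutions.

Long intervals produce cancellation in \eqref{eq:GT}, so we must show that many intervals are very rarely short at the same time. We use the discrete Brunn--Minkowski inequality of Klartag and Lehec \cite{KL}, in the multidimensional form of \cite{HKS}. For finite sets $X,X'\subset\mathbb Z^N$, with rounding taken in each coordinate, it states that
\begin{equation}\label{eq:BM}
|X|\,|X'|\le\big|\{\lfloor\tfrac{x+x'}2\rfloor:x\in X,\ x'\in X'\}\big|\cdot\big|\{\lceil\tfrac{x+x'}2\rceil:x\in X,\ x'\in X'\}\big| .
\end{equation}
The next proof is a discrete version of the fact that the maximum of a log-concave density is controlled by its entropy \cite{BM}.

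\begin{lem}\label{lem:smallball}
For every $A\subseteq S_e$ and all real $u_s\ge0$,
\[
\Pr(m_s\le u_s\text{ for all }s\in A)\le\prod_{s\in A}\min\{1,18u_s/h_s\}.
\]
\end{lem}

\begin{proof}
Choose a lower neighbor $\sigma(s)$ of each $s\in A$. Let $Y_s=x_s-x_{\sigma(s)}$, and let $p$ be the distribution of $Y=(Y_s)_{s\in A}$. Suppose that two patterns with diagonal $\ld$ have $Y=y$ and $Y=y'$. Both roundings of their average are patterns with diagonal $\ld$, and both satisfy $\|2Y-y-y'\|_\infty\le1$. By \eqref{eq:BM},
\[
\sqrt{p(y)p(y')}\le\Pr(\|2Y-y-y'\|_\infty\le1).
\]
Summing over $y'\in\mathbb Z^A$ gives $\sqrt{p(y)}\sum_{y'}\sqrt{p(y')}\le3^{|A|}$. By Jensen's inequality, $\sum_{y'}\sqrt{p(y')}=\E p(Y)^{-1/2}\ge\ee^{H(Y)/2}$, where $H$ is the Shannon entropy. Conditioning on the entries outside $A$ shows that $H(Y)\ge\sum_{s\in A}\E\log m_s$. Therefore $p(y)\le\prod_{s\in A}(9/h_s)$ for every $y$.

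If $m_s\le u_s$ and $\sigma(s)$ is a lower neighbor with the largest entry, then $Y_s\in\{0,\dots,\lfloor u_s\rfloor-1\}$. A union bound over the at most $2^{|A|}$ choices of $\sigma$ gives the bound $\prod_{s\in A}(18u_s/h_s)$. Apply it to the subset of $A$ on which $18u_s<h_s$.
\end{proof}

\begin{lem}\label{lem:osc}
Let $B(\theta)=\sum_{s:\,h_s\ge72}\log(1+\theta^2h_s^2)$. Then $|\nchi_\ld(U)|\le\exp\big(-cd^{-2}\sum_{a<b}B(|z_a-z_b|)\big)$.
\end{lem}

\begin{proof}
Let $w=\ee^{2\ii\phi}$ and $\theta=|w-1|=2|\sin\phi|$. We first claim that for all integers $m\ge1$,
\begin{equation}\label{eq:dirichlet}
\Big|\frac1m\sum_{r=0}^{m-1}w^r\Big|\le g_\theta(m),\qquad\text{where}\quad g_\theta(u)=\Big(1+\frac{\theta^2(u-1)_+^2}{40}\Big)^{-1/2}.
\end{equation}
This is clear if $m=1$ or $\sin m\phi=0$. Otherwise use the identity $m^2/\sin^2m\phi=\sum_{r=0}^{m-1}1/\sin^2(\phi+r\pi/m)$. Some point $\phi+r\pi/m$ with $r\ne0$ is within $\pi/m$ of $\pi\mathbb Z$. The sum is therefore at least $1/\sin^2\phi+m^2/\pi^2$, and \eqref{eq:dirichlet} follows because $4\pi^2<40$.

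Fix $e$. Let $A=\{s\in S_e:h_s\ge72\}$, and put $\theta_s=|z_{j-i+1}-z_{j-i}|$ for $s=(i,j)$. Condition on the entries outside $A$ in \eqref{eq:GT}. With $\xi$ uniform on $(0,1)$, we get
\begin{equation}\label{eq:decouple}
|\nchi_\ld(U)|\le\E\prod_{s\in A}g_{\theta_s}(m_s)\le\prod_{s\in A}\E g_{\theta_s}(h_s\xi/18).
\end{equation}
For the second inequality, write each nonincreasing function $g_{\theta_s}$ as an integral of indicators of its superlevel sets. Then apply Lemma~\ref{lem:smallball}, noting that $\min\{1,18u/h\}=\Pr(h\xi/18\le u)$.

Now let $h\ge72$, $0<\theta\le2$ and $y=\theta h$. For $\xi\ge1/2$ we have $h\xi/18-1\ge h/72$. Also $g_\theta(u)\le\sqrt{80}/(\theta u)$ for all $u>0$, so $g_\theta(u)\le g_\theta(u)^{1/2}\le3/\sqrt{\theta u}$. These two facts give
\[
\E g_\theta(h\xi/18)\le\min\Big\{\frac12+\frac12\Big(1+\frac{y^2}{40\cdot72^2}\Big)^{-1/2},\ \frac{26}{\sqrt y}\Big\}\le(1+y^2)^{-c}.
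\]
The last step uses the first term for bounded $y$ and the second for large $y$. By \eqref{eq:decouple}, $-\log|\nchi_\ld(U)|\ge c\sum_{s\in A}\log(1+\theta_s^2h_s^2)$. The numbers $h_s$ do not depend on $U$. The lemma follows by averaging over $e$ and over all orderings of the eigenvalues.
\end{proof}

It remains to find many sites with large $h_s$. We compress a pattern, which loses little entropy, and use the room gained to lengthen its intervals.

\begin{lem}\label{lem:many}
Let $t$ be a positive even integer, $r=|\{i:\ld_i\ge2t\}|$ and $R=|\{i:\ld_i\ge t\}|$. If $R\le8r$, then at least $rd/4$ sites satisfy $h_s\ge2^{-67}t/d$.
\end{lem}

\begin{proof}
We may assume $r\ge1$. For an integer $u$, put
\[
\nu(u)=\big\lfloor\tfrac12\min\{(u-t)_+,t\}\big\rfloor,\qquad T(u)=u-\nu(u).
\]
Both functions are nondecreasing. The map $T$ has increments $0$ or $1$, is at most two-to-one, and fixes every $u\le t$. Applied to each entry, it sends a pattern $x$ to a pattern $Tx$ with $m_s(Tx)\ge m_s(x)/2$.

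Let $\beta=\lfloor t/4d\rfloor$ and $q_{ij}=\beta(2d-i-j)\in[0,t/2]$. The array
\[
y_{ij}=\max\big\{\nu(\ld_j),\min\{q_{ij},\nu(\ld_i)\}\big\}
\]
is a pattern with diagonal $\nu(\ld)$. For $i\le r$ we have $\nu(\ld_i)=t/2$, so $y_{ij}\ge q_{ij}$. For $j>R$ we have $\nu(\ld_j)=0$, so $y_{ij}\le q_{ij}$. Let $Q=\{(i,j):i\le r,\ j>R\}$. Since $R\le d/2$, we have $|Q|\ge rd/2$. For $s\in Q$, the entries of $y$ at the upper neighbors are at least $q_s+\beta$, and those at the lower neighbors are at most $q_s-\beta$. Thus $m_s(y)\ge2\beta+1\ge t/4d$.

If $x$ has diagonal $\ld$, so does the pattern $Tx+y$. For $s\in Q$,
\[
m_s(Tx+y)\ge m_s(Tx)+m_s(y)-1\ge\max\{m_s(x)/2,\ t/4d\}.
\]

Let $A=Q\cap S_e$. Let $\omega$ range over the restrictions to the complement of $A$ of patterns with diagonal $\ld$. Each $\omega$ has $\prod_{s\in A}m_s(\omega)$ extensions. The map $\omega\mapsto T\omega+y$ is at most $2^{Rd}$-to-one, because $T$ fixes all entries in rows $i>R$. Hence
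\[
\sum_\omega\prod_{s\in A}\max\Big\{\frac{m_s(\omega)}2,\frac t{4d}\Big\}\le2^{Rd}d_\ld,
\qquad\text{that is,}\qquad
\E\prod_{s\in A}\max\Big\{1,\frac{t}{2dm_s}\Big\}\le2^{Rd+|A|}.
\]
Apply Jensen's inequality to the logarithm and then to the positive part, and add the results for $e=0,1$. This gives
\[
\sum_{s\in Q}\Big(\log\frac{t}{2dh_s}\Big)_+\le(2Rd+|Q|)\log2\le33|Q|\log2 .
\]
So at least half of the terms are at most $66\log2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show that for every $\theta\in[0,2]$,
\begin{equation}\label{eq:goal}
d\,L_\ld(\theta)\le C\big(B(\theta)+\theta^2M\big).
\end{equation}
This suffices. Indeed, put $\theta=|z_a-z_b|$, sum over $a<b$ and divide by $d^2$. By \eqref{eq:pairs} and Lemmas~\ref{lem:short} and~\ref{lem:osc}, the resulting right side is at most a constant times $-\log|\nchi_\ld(U)|$.

Let $G(u)=\log(1+\theta^2u^2/d^2)$. Treating $\alpha_i\le1$ and $\alpha_i>1$ separately, we find
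\[
L_\ld(\theta)\le\theta^2M/d+2\sum_iG(|\ld_i|).
\]
The reflection $x_{ij}\mapsto-x_{d+1-j,\,d+1-i}$ exchanges the positive and negative entries of $\ld$ and permutes the numbers $h_s$. It is therefore enough to bound the sum over positive $\ld_i$.

For $l\in\mathbb Z$, let $r_l=|\{i:\ld_i\ge2^l\}|$ and $\gamma_l=G(2^l)-G(2^{l-1})$. With $y=4^{l-1}\theta^2/d^2$ we have $\gamma_l=\log(1+\frac{3y}{1+y})$, so $\gamma_{l+1}\le4\gamma_l$. Call $l$ \emph{good} if $r_{l-1}\le8r_l$. Any other $l$ satisfies $r_l\gamma_l\le\frac12r_{l-1}\gamma_{l-1}$. The good indices thus carry at least half of the convergent sum $\sum_lr_l\gamma_l$, and
\[
\sum_{i:\,\ld_i>0}G(\ld_i)\le\sum_lr_l\gamma_{l+1}\le4\sum_lr_l\gamma_l\le8\sum_{l\text{ good}}r_l\gamma_l .
\]
The indices with $2^l<2^{75}d$ contribute at most $\sum_{i:\,\ld_i>0}G(\min\{\ld_i,2^{75}d\})\le2^{150}\theta^2M/d$ to the last sum. For a good $l$ with $2^l\ge2^{75}d$, Lemma~\ref{lem:many} with $t=2^{l-1}$ gives $r_ld/4$ sites with $h_s\ge2^{l-68}/d\ge72$. These indices therefore contribute at most
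\[
\frac4d\sum_{s:\,h_s\ge72}\ \sum_{l:\,2^l\le2^{68}dh_s}\gamma_l\le\frac4d\sum_{s:\,h_s\ge72}G(2^{68}dh_s)\le\frac{2^{138}}{d}B(\theta).
\]
This proves \eqref{eq:goal}.
\end{proof}

The quadratic Casimir operator of $\mathrm{SU}(d)$ acts on $\Hc_\ld$ as the scalar
\[
C_\ld=\frac1d\sum_{i<j}(\ld_i-\ld_j)(\ld_i-\ld_j+d).
\]
We have $\ld_i-\ld_j\le d(\alpha_i+\alpha_j)$, with equality when $i\le\lceil d/2\rceil\le j$. It follows that
\begin{equation}\label{eq:cas}
\frac{d^2}2\sum_i\alpha_i(1+\alpha_i)\le C_\ld\le2d^2\sum_i\alpha_i(1+\alpha_i).
\end{equation}
In the next statement, $\dist(U_\ld,V_\ld)$ is defined by \eqref{eq:dist} in dimension $d_\ld$.

\begin{coro}\label{cor:dilation}
For $U,V\in\Ux(d)$, let $\kappa=C_\ld\dist(U,V)^2/d$. Then
\[
1-(1+\kappa/2)^{-c_0}\le\dist(U_\ld,V_\ld)^2\le7\kappa .
\]
\end{coro}

\begin{proof}
We may assume $V=\one$, so the middle term is $1-|\nchi_\ld(U)|^2$. For each $b$, \eqref{eq:pairs} and \eqref{eq:cas} give
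\[
\sum_aL_\ld(|z_a-z_b|)\ge\log\Big(1+\sum_a|z_a-z_b|^2\sum_i\alpha_i(1+\alpha_i)\Big)\ge\log(1+\kappa/2).
\]
Averaging over $b$ and applying Theorem~\ref{thm:main} proves the first inequality.

For the second, choose the phase of $U$ so that $\tr U\ge0$, and write $U=\ee^{\ii H}$ with $\|H\|\le\pi$. Then $\tr H^2\le\frac{\pi^2}4\|U-\one\|_F^2\le\frac{\pi^2}2d\dist(U,\one)^2$. Let $X,X'$ be independent uniformly random eigenvalues of the action of $H$ on $\Hc_\ld$. The variance of $X$ is an invariant quadratic form in the traceless part $H_0$ of $H$, and hence equals $C_\ld\tr H_0^2/(d^2-1)$. Thus
\[
1-|\nchi_\ld(U)|^2=\E\big(1-\cos(X-X')\big)\le\operatorname{Var}X\le\tfrac{2\pi^2}{3}\kappa\le7\kappa. \qedhere
\]
\end{proof}

Characters have zeros, so a converse to Theorem~\ref{thm:main} for large exponents must concern a maximum. As in \cite{AGL}, but with a different normalization, call $U$ \emph{$(k,\theta)$-spread} if, for every $\zeta$ with $|\zeta|=1$, at least $k$ eigenvalues satisfy $|z_a-\zeta|\ge\theta$.

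\begin{thm}\label{thm:sharp}
There are absolute constants $C,\delta>0$ such that, for all $d\ge2$, all $\ld$, all integers $1\le k\le(d+1)/3$ and all $0<\theta\le\delta$,
\[
\ee^{-CkL_\ld(\theta)}\le\max_{U\ (k,\theta)\text{-spread}}|\nchi_\ld(U)|\le\ee^{-c_0kL_\ld(\theta)/2}.
\]
\end{thm}

The upper bound holds for all $k$ and $\theta$. It follows from Theorem~\ref{thm:main} by taking $\zeta=z_b$ for each $b$. The lower bound is proved in the Appendix.

We note two further consequences. First, Weyl's dimension formula gives $\log d_\ld\le d^2+d\sum_i\log(1+\alpha_i)$, and $L_\ld(\theta)\ge\sum_i\log(\theta^2(1+\alpha_i))$ for $\theta\le1$. So a $(k,\theta)$-spread $U$ satisfies $|\tr U_\ld|\le d_\ld^{\,1-c_0k/4d}$ once $d_\ld\ge(\ee/\theta^2)^{2d^2}$, which is a bound of the type found in \cite{AGL,Lq}. Second, let $X,Y$ be Hermitian with eigenvalues $x_a$ and $y_1\ge\dots\ge y_d$. Take $U=\ee^{\ii X/N}$ and $\ld_i=\lfloor Ny_i\rfloor$ in Theorem~\ref{thm:main}, and let $N\to\infty$. This bounds the oscillatory Harish-Chandra--Itzykson--Zuber integral in every dimension:
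\[
\Big|\int_{\Ux(d)}\ee^{\ii\tr(XWYW^\dagger)}\dd W\Big|\le\prod_{a<b}\prod_i\Big(1+\frac{(x_a-x_b)^2(y_i-y_{\lceil d/2\rceil})^2}{d^2}\Big)^{-c_0/d}.
\]

\section{Testing equality with the fewest queries}

Throughout this section $0<\eps\le1/2$. By Schur--Weyl duality, $(\mathbb C^d)^{\otimes n}=\bigoplus_\ld\Hc_\ld\otimes\Kc_\ld$, where $\ld$ runs over partitions of $n$ with at most $d$ rows. The tester $\Tc_\ld$ of \cite{Xie} prepares a state $\phi^+$ that is maximally entangled between $\Hc_\ld$ and a reference system. It applies $U^{\otimes n}$ and projects onto $V^{\otimes n}\phi^+$, so it accepts with probability $|\nchi_\ld(U^\dagger V)|^2$. If $\dim\Kc_\ld\ge d_\ld$, the reference fits inside $\Kc_\ld$ and the tester is ancilla-free.

We recall two facts about the diamond distance between $U$ and $V$. It is at most $\min_{|\zeta|=1}\|U^\dagger V-\zeta\one\|$, which in turn is at most $\sqrt{2d}\dist(U,V)$. It is at least half the distance between any two eigenvalues of $U^\dagger V$.

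\begin{thm}\label{thm:classify}
The tester $\Tc_\ld$ is eligible if $C_\ld\ge Cd/\eps^2$, and is not eligible if $C_\ld\le d/(11\eps^2)$. For $\eps\le\delta/2$, its largest acceptance probability at diamond distance at least $\eps$ is $\exp(-\Theta(L_\ld(\eps)))$.
\end{thm}

\begin{proof}
The first two claims follow from Corollary~\ref{cor:dilation}; for the second, take $\dist(U,V)=\eps$. If the diamond distance is at least $\eps$, then $U^\dagger V$ is $(1,\eps)$-spread. If $U^\dagger V$ is $(1,2\eps)$-spread, then the diamond distance is at least $\eps$. Now apply Theorem~\ref{thm:sharp}, using $L_\ld(2\eps)\le4L_\ld(\eps)$.
\end{proof}

The staircase $\ld=q(d-1,\dots,1,0)$ has $n=q\binom d2$ and $C_\ld=q(q+2)d(d^2-1)/12$. Its true cost is therefore $\Theta(d^2+d/\eps)$ queries. Two rows do better.

\begin{thm}\label{thm:upper}
Whether $V$ is known or unknown, there is an eligible parallel ancilla-free tester with perfect completeness that makes $O(\min\{\eps^{-2},\sqrt d/\eps\})$ queries. For the diamond distance, $O(d/\eps)$ queries suffice.
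\end{thm}

\begin{proof}
It is enough to find a possibly random state $\psi\in(\mathbb C^d)^{\otimes n}$ such that $\E|\langle\psi|(U^\dagger V)^{\otimes n}|\psi\rangle|^2\le1/9$ whenever $\dist(U,V)\ge\eps$. For known $V$, we then project $U^{\otimes n}\psi$ onto $V^{\otimes n}\psi$. For unknown $V$, we run two independent swap tests \cite{BCWW} on such pairs of states. Both accept with probability at most $(5/9)^2<1/3$.

If $\eps>d^{-1/2}$, let $\psi$ be a product of $n$ independent Haar random states. The expectation equals $(1-\frac d{d+1}\dist(U,V)^2)^n$, so $n=O(\eps^{-2})$ suffices.

If $\eps\le d^{-1/2}$, let $\ld=(2q,q,0,\dots,0)$ and $n=3q$, where $q=\lceil C\sqrt d/\eps\rceil$ and $C\ge7$. Then $q\ge7d$. The irrep $\Hc_\ld$ lies in a tensor product of two symmetric powers, so
\[
d_\ld\le\binom{3q+2d}{2d}\le\Big(\ee\Big(1+\frac{3q}{2d}\Big)\Big)^{2d}\le\frac{3^q}2\le\frac{q+1}{2q+1}\binom{3q}{q}=\dim\Kc_\ld .
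\]
The middle step uses $2\ee^2(1+3x/2)^2\le3^x$ for $x\ge7$. We may thus take $\psi=\phi^+$ inside $\Hc_\ld\otimes\Kc_\ld$. If $\bar\ld$ is the mean of the $\ld_i$, then $C_\ld\ge\sum_i(\ld_i-\bar\ld)^2\ge q^2/2$. By Corollary~\ref{cor:dilation}, the squared overlap is at most $(1+C^2/4)^{-c_0}$, which is below $1/9$ for large $C$.

For the diamond distance, run this tester with $\eps/\sqrt{2d}$ in place of $\eps$.
\end{proof}

For the lower bound we let a query be $\proj0\otimes\one+\proj1\otimes U+\proj2\otimes V$, and we allow arbitrary operations and ancillas between queries. The proof uses a random phase as a counter of queries, an idea from \cite{Zhandry} that Tang and Wright \cite{TW} applied to testers without inverses. We combine it with a hybrid argument over the values of the counter, rather than over time.

\begin{thm}\label{thm:lower}
Every eligible tester for two unknown unitaries makes $\Omega(\min\{\eps^{-2},\sqrt d/\eps\})$ queries. For the diamond distance it makes $\Omega(d/\eps)$ queries. The same bounds hold for known $V$ if the tester is parallel, even with ancillas.
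\end{thm}

\begin{proof}
Purify the tester, and let $n$ be its number of queries. Choose independently a Haar random $U$, a Haar random projector $P$ of rank $k$, and a uniform phase $u$. Put $D(u)=\one+(u-1)P$. For a fixed phase $w$, we compare the \emph{null} pair $(UD(u),UD(u))$ with the \emph{alternative} pair $(UD(u),UD(u)D(w))$. The squared distance within the second pair is $k(d-k)|w-1|^2/d^2$.

Regard the state of the tester as a vector-valued function of $(U,P,u)$, with the $L^2$ norm. Let $N$ be the observable that measures the degree in $u$. Put $\Pi=(\proj1+\proj2)\otimes P$ and $\Pi'=\proj2\otimes P$. The null query $O$ raises $N$ by one on the range of $\Pi$ and preserves $N$ on its complement. The other operations commute with $N$. The alternative query is $O(\one+(w-1)\Pi')$.

For $0\le j\le n$, let $\Psi^j_t$ be the state after $t$ queries and the operation that follows them, when each query is replaced by the unitary
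\[
O_j=O\big(\one+(w-1)\Pi'\one_{N\ge j}\big).
\]
Then $j=0$ is the alternative run, and $j=n$ is the null run, which we write as $\Psi_t$. Let $p_j=\|\one_{N\ge j}\Psi_n\|^2$. If the alternative pair is $\eps$-far, eligibility forces $\|\Psi_n^0-\Psi_n\|\ge1/3$.

Fix $j\ge1$ and let $\Gamma_t=\Psi^{j-1}_t-\Psi^j_t$. The counter never decreases, and in runs $j-1$ and $j$ the phase $w$ is applied only to amplitude that has $N\ge j$ after the query. So both runs agree with the null run on $N<j$, and $\Gamma_t$ is supported on $N\ge j$. Moreover $O_{j-1}-O_j=(1-\bar w)O_{j-1}\Pi'\one_{N=j-1}$. Therefore
\[
\|\Gamma_{t+1}\|^2=\big\|\Gamma_t+(1-\bar w)\Pi'\one_{N=j-1}\Psi_t\big\|^2\le\|\Gamma_t\|^2+|w-1|^2\|\Pi\one_{N=j-1}\Psi_t\|^2,
\]
because the two summands are orthogonal. The last squared norm equals $\|\one_{N\ge j}\Psi_{t+1}\|^2-\|\one_{N\ge j}\Psi_t\|^2$. Summing over $t$ gives $\|\Gamma_n\|\le|w-1|\sqrt{p_j}$. Also, the unit vectors $\Psi^0_n$ and $\Psi_n$ agree on $N=0$. We obtain
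\begin{equation}\label{eq:hybrid}
\frac13\le\|\Psi_n^0-\Psi_n\|\le\min\Big\{2\sqrt{p_1},\ |w-1|\sum_{j\ge1}\sqrt{p_j}\Big\}.
\end{equation}

Next we bound $p_j$. We have $\Psi_n=\psi(UD(u))$, where $\psi$ does not depend on $P$ and is a polynomial of degree at most $n$ in the matrix entries. Under right translation, $\psi$ therefore lies in a direct sum of subrepresentations of the spaces $(\mathbb C^d)^{\otimes l}$ with $l\le n$. On such a space $D(u)$ acts as $u^N$, where $N$ is the sum of $P$ over the $l$ factors. Averaging over $P$ gives $p_1\le\E N\le nk/d$. If $k=1$, then $\|\E P^{\otimes r}\|=\binom{d+r-1}{r}^{-1}$. With $\alpha=n/d$, it follows that
\begin{equation}\label{eq:moments}
\E\binom Nr\le\binom nr\binom{d+r-1}r^{-1}\le\alpha^r .
\end{equation}
So for $k=1$ we have $p_2\le p_1\le\alpha$, and $p_j\le\min\{1,(3\alpha/j)^3\}$ for $j\ge3$. Comparison with an integral gives $\sum_j\sqrt{p_j}\le2\sqrt\alpha+9\alpha$.

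For $k=1$, \eqref{eq:hybrid} now reads $1/3\le|w-1|(2\sqrt\alpha+9\alpha)$. Since $|w-1|\le2$, this forces $\alpha=\Omega(1)$, and then $n=\Omega(d/|w-1|)$. Taking $|w-1|=2\eps$ proves the bound for the diamond distance. If $\eps\le d^{-1/2}$, taking $|w-1|=\eps d/\sqrt{d-1}$ gives distance $\eps$ and $n=\Omega(\sqrt d/\eps)$. If $\eps>d^{-1/2}$, take $w=-1$ and $k=\lceil\eps^2d\rceil\le2\eps^2d\le d/2$. The distance is then at least $\eps$, and \eqref{eq:hybrid} gives $n\ge d/(36k)\ge1/(72\eps^2)$.

Finally, let $V$ be known and the tester parallel, and compare $U=V$ with $U=VD(w)$. The mean squared distance between the two output vectors is $\E|w^N-1|^2$, where $N$ is the sum of $P$ over the queried registers. This is at most $\min\{4\E N,|w-1|^2\E N^2\}$. The bounds $\E N\le nk/d$ and \eqref{eq:moments} still hold, and the same choices of $k$ and $w$ finish the proof.
\end{proof}

Theorems~\ref{thm:classify}--\ref{thm:lower} answer the questions of \cite{Xie} on optimal irreps and on lower bounds. In particular, ancillas, adaptivity and control together save at most a constant factor in comparing two unknown unitaries.

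Several questions remain. Our proof gives a very small $c_0$, while \eqref{eq:VK} shows only that $c_0\le1/2$. Theorem~\ref{thm:sharp} matches Theorem~\ref{thm:main} at each single scale $(k,\theta)$, and we have not proved a matching bound when many scales of the spectrum are prescribed together. Orthogonal and symplectic characters are also sums over interlacing patterns, so the method may apply to them as well.

\appendix
\section{Lower bound on characters}

This appendix proves the lower bound of Theorem~\ref{thm:sharp}. Write $L=L_\ld$, and let $\mathcal M$ be the maximum in the statement. A unitary is $(k,\theta)$-spread if at least $k$ of its eigenvalues equal $1$ and at least $k$ are at distance $2\theta$ or more from $1$.

We use the Tur\'an--Nazarov inequality \cite{Naz}. If $F$ is a linear combination of $d$ functions $\ee^{\ii\ell t}$ with real $\ell$, and $J\subseteq I$ are intervals, then
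\begin{equation}\label{eq:turan}
\sup_I|F|\le(C|I|/|J|)^{d-1}\sup_J|F| .
\end{equation}

\emph{An exact average.} Let $K=2k-1$, so that $d-K\ge\max\{k,d/3\}$. For $t\in[0,2\pi]^K$ and $p>0$, define
\begin{gather*}
f(t)=\nchi_\ld\big(\operatorname{diag}(\ee^{\ii t_1},\dots,\ee^{\ii t_K},1,\dots,1)\big),\qquad
S(t)=\prod_{a<b}2\sin\frac{t_a-t_b}2\ \prod_a\Big(2\sin\frac{t_a}2\Big)^{d-K},\\
\omega(t)=S(t)\,\ee^{-p\sum_at_a}\prod_{a<b}(t_a-t_b)\ge0,\qquad Z=\int\omega(t)\dd t .
\end{gather*}
Let $\rho_j=\frac{d+1}2-j$ and $\ell_j=\ld_j+\rho_j$. We claim that
\begin{equation}\label{eq:laplace}
\frac1Z\int f(t)\omega(t)\dd t=\prod_{j=1}^d\Big(\frac{p-\ii\rho_j}{p-\ii\ell_j}\Big)^K .
\end{equation}
This is a Laplace-transform version of the determinantal formulas of \cite{GP}; for related ensembles see \cite{KLZF}.

To prove it, let $d-K$ eigenvalues tend to $1$ in Weyl's formula. Up to a factor independent of $\ld$, the function $fS\prod_{i<j}(\ell_i-\ell_j)$ is the $d\times d$ determinant with rows $(\ee^{\ii t_a\ell_j})_j$ for $1\le a\le K$, and $(\ell_j^r)_j$ for $0\le r<d-K$. By antisymmetry, we may replace $\prod_{a<b}(t_a-t_b)$ in the integral by a constant times $\prod_at_a^{a-1}$, and integrate row by row. The number $\ee^{2\pi\ii\ell_j}$ depends only on $d$. Hence $\int_0^{2\pi}t^{a-1}\ee^{-(p-\ii\ell_j)t}\dd t$ is a combination of $(p-\ii\ell_j)^{-1},\dots,(p-\ii\ell_j)^{-a}$ with coefficients independent of $\ld$ and $j$. After column $j$ is multiplied by $(p-\ii\ell_j)^K$, each row consists of the values of a fixed polynomial of degree less than $d$. The determinant is then a fixed multiple of $\prod_{i<j}(\ell_i-\ell_j)$. So $\int f\omega$ is a fixed multiple of $\prod_j(p-\ii\ell_j)^{-K}$, and division by the case $\ld=0$ gives \eqref{eq:laplace}.

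Let $\delta\le1/\pi$ be a small constant, chosen below. Put $\eta=\theta/\delta\le1$ and $p=d/\eta$. Since $|\rho_j|\le d/2$, we have $|p-\ii\ell_j|^2/|p-\ii\rho_j|^2\le1+\eta^2\alpha_j(1+\alpha_j)$. Thus
\begin{equation}\label{eq:avg}
\frac1Z\Big|\int f\omega\dd t\Big|\ge\ee^{-KL(\eta)/2},\qquad\text{and}\qquad L(\eta)\le\delta^{-2}L(\theta).
\end{equation}

\emph{Two estimates.} Substitute $t=\eta x$. The products in $\omega$ have $K(d-1)$ factors in all, so together with $\mathrm dt$ they contribute the power $\eta^{Kd}$. Restrict the integral defining $Z$ to $x_a\in[1+\frac{a-1}K,1+\frac{a-1/2}K]$. There each factor $|2\sin(y/2)|$ is at least $2|y|/\pi$. Also $\prod_{a<b}|x_a-x_b|\ge\prod_{r<K}r!/(2K)^r\ge(2\ee)^{-K^2}$. It follows that
\begin{equation}\label{eq:Z}
Z\ge(c\eta)^{Kd}.
\end{equation}
For upper bounds we use
\begin{equation}\label{eq:crude}
|t_a-t_b|\le\eta(1+x_a)(1+x_b),\qquad\int_0^\infty(2+x)^{2d}\ee^{-dx}\dd x\le6^d .
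\end{equation}
Let $\mathcal B$ be the set of $t$ for which at least $k$ coordinates satisfy $2\sin(t_a/2)<2\theta$. By \eqref{eq:Z} and \eqref{eq:crude},
\[
\frac1Z\int_{\mathcal B}\omega\dd t\le(6/c)^{Kd}(2\delta)^{k(d-K)}\le(6/c)^{Kd}(2\delta)^{Kd/6}.
\]
Fix $\delta$ so small that this is at most $\ee^{-2Kd}$. Outside $\mathcal B$ the unitary is $(k,\theta)$-spread, so $|f|\le\mathcal M$ there. We now distinguish three cases.

\emph{Case 1: $kL(\theta)\le1/250$.} Let $U$ have $k$ equal eigenvalues at distance $2\theta$ from $1$, and let the others equal $1$. Then $\dist(U,\one)^2\le4k\theta^2/d$. By Corollary~\ref{cor:dilation} and \eqref{eq:cas},
\[
1-|\nchi_\ld(U)|^2\le56k\theta^2\sum_i\alpha_i(1+\alpha_i)\le112kL(\theta)\le\tfrac12 .
\]
Hence $\mathcal M\ge\ee^{-112kL(\theta)}$.

\emph{Case 2: $kL(\theta)>1/250$ and $L(\eta)\le d$.} By \eqref{eq:avg} and the estimate for $\mathcal B$,
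\[
\mathcal M\ge\ee^{-KL(\eta)/2}-\ee^{-2Kd}\ge\tfrac12\ee^{-KL(\eta)/2}\ge\ee^{-CkL(\theta)} .
\]

\emph{Case 3: $L(\eta)>d$.} On the cube $[\eta,2\eta]^K$ we have $|\ee^{\ii t_a}-1|\ge2\eta/\pi\ge2\theta$. So there $|fS|\le\mathcal M(2\eta)^{\binom K2+K(d-K)}$. In each variable $t_a$, the function $fS$ is a combination of the $d$ exponentials $\ee^{\ii\ell_jt_a}$. Apply \eqref{eq:turan} in one variable after another, with $J=[\eta,2\eta]$ and $I=[0,(2+x_a)\eta]$. For all $t\in[0,2\pi]^K$ we obtain
\[
|f(t)S(t)|\le\mathcal M(2\eta)^{\binom K2+K(d-K)}\prod_a\big(C(2+x_a)\big)^{d-1}.
\]
By \eqref{eq:crude}, $|\int f\omega\dd t|\le\mathcal M(C\eta)^{Kd}$. Together with \eqref{eq:avg} and \eqref{eq:Z}, this gives $\mathcal M\ge C^{-Kd}\ee^{-KL(\eta)/2}$. Since $d<L(\eta)\le\delta^{-2}L(\theta)$, we again have $\mathcal M\ge\ee^{-CkL(\theta)}$. This completes the proof. \qed

\begin{thebibliography}{99}
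\bibitem{HKOT} J. Haah, R. Kothari, R. O'Donnell and E. Tang, Query-optimal estimation of unitary channels in diamond distance, FOCS 2023, arXiv:2302.14066.
\bibitem{HLY} E. He, Z. Li and Y. Yang, Query-optimal unitary channel tomography in diamond distance with parallel access, arXiv:2609.38145.
\bibitem{MdW} A. Montanaro and R. de Wolf, A survey of quantum property testing, Theory of Computing Graduate Surveys \textbf{7} (2016).
\bibitem{Xie} W. Xie, Ancilla-free certification of unitary quantum processes, arXiv preprint (November 2022).
\bibitem{CDS} G. Chiribella, G. M. D'Ariano and M. F. Sacchi, Optimal estimation of group transformations using entanglement, Phys. Rev. A \textbf{72}, 042338 (2005).
\bibitem{Hare} K. E. Hare, The size of characters of compact Lie groups, Studia Math. \textbf{129}, 1 (1998).
\bibitem{Zhang} Y. Zhang, Pointwise character bounds for $\mathrm{SU}(3)$, arXiv:2604.17589.
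\bibitem{GP} V. Gorin and G. Panova, Asymptotics of symmetric polynomials with applications to statistical mechanics and representation theory, Ann. Probab. \textbf{43}, 3052 (2015).
\bibitem{HJ} B. Hough and Y. Jiang, Cut-off phenomenon in the uniform plane Kac walk, Ann. Probab. \textbf{45}, 2248 (2017).
\bibitem{Voi} D. Voiculescu, Repr\'esentations factorielles de type $\mathrm{II}_1$ de $\mathrm U(\infty)$, J. Math. Pures Appl. \textbf{55}, 1 (1976).
\bibitem{VK} A. M. Vershik and S. V. Kerov, Characters and factor representations of the infinite unitary group, Soviet Math. Dokl. \textbf{26}, 570 (1982).
\bibitem{AGL} N. Avni, I. Glazer and M. Larsen, Fourier and small ball estimates for word maps on unitary groups, arXiv:2402.11108.
\bibitem{Lq} Character estimates in compact Lie groups and $L^q$-mixing of word measures, arXiv:2612.09211.
\bibitem{LT} M. Larsen and P. H. Tiep, Uniform character bounds for finite classical groups, Ann. of Math. \textbf{200}, 1 (2024).
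\bibitem{JO} S. Jeon and C. Oh, On the query complexity of unitary channel certification, arXiv:2507.17254.
\bibitem{CWZ} K. Chen, Q. Wang and Z. Zhang, Strict hierarchy for quantum channel certification to unitary, arXiv:2604.26900.
\bibitem{BW} J. Bao and Q. Wang, Optimal diamond distance estimation for unitary channels, arXiv:2610.40623.
\bibitem{TW} E. Tang and J. Wright, Amplitude amplification and estimation require inverses, arXiv:2507.23787.
\bibitem{Fwd} The power of forward-only access to unknown quantum dynamics, arXiv:2612.33389.
\bibitem{MM} E. Meckes and M. Meckes, Spectral measures of powers of random matrices, Electron. Commun. Probab. \textbf{18}, no. 78 (2013).
\bibitem{KL} B. Klartag and J. Lehec, Poisson processes and a log-concave Bernstein theorem, Studia Math. \textbf{247}, 85 (2019), Theorem 1.4.
\bibitem{HKS} D. Halikias, B. Klartag and B. A. Slomka, Discrete variants of Brunn--Minkowski type inequalities, Ann. Fac. Sci. Toulouse Math. \textbf{30}, 267 (2021).
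\bibitem{BM} S. Bobkov and M. Madiman, The entropy per coordinate of a random vector is highly constrained under convexity conditions, IEEE Trans. Inf. Theory \textbf{57}, 4940 (2011).
\bibitem{BCWW} H. Buhrman, R. Cleve, J. Watrous and R. de Wolf, Quantum fingerprinting, Phys. Rev. Lett. \textbf{87}, 167902 (2001).
\bibitem{Zhandry} M. Zhandry, How to record quantum queries, and applications to quantum indifferentiability, CRYPTO 2019.
\bibitem{Naz} F. L. Nazarov, Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type, St. Petersburg Math. J. \textbf{5}, 663 (1994).
\bibitem{KLZF} M. Kieburg, S.-H. Li, J. Zhang and P. J. Forrester, Cyclic P\'olya ensembles on the unitary matrices and their spectral statistics, Constr. Approx. \textbf{57}, 1063 (2023).
\end{thebibliography}
\end{document}
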